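# The Contextuality Number of Quantum Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Teo et al. introduced strong $k$-contextuality as a certificate that a sequence modeling task needs more than $k$ classical latent states, in the hope that quantum models could manage with far less memory. We determine how large this certificate can be for a quantum model. The largest contextuality number that $n$ qubits of memory can generate is $2^{\Theta(2^n)}$. Behind this is a quantitative Kochen–Specker theorem: in dimension $d$, a measurable value assignment is consistent on only an $e^{-\Omega(d)}$ fraction of the contexts. If a fraction $\delta\le1/3$ of each context may be answered wrongly, the logarithm of the contextuality number becomes $\Theta(\min\{d,\sqrt{d\log(1/\delta)}\})$. Consequently, simulating just $n+1$ *mutually commuting* measurements on $n$ maximally mixed qubits takes $\Omega(2^n)$ classical bits at finite relative entropy, and $\Omega(2^{n/2})$ bits at any constant error below $1/2$. For Pauli observables the contextuality number is $2^{\Theta(n^2)}$, and the resulting quadratic memory bound survives errors exponentially close to $1/2$.

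**Index Terms**—contextuality, hidden Markov models, quantum memory advantage

## I. Introduction

One way for a quantum generative model to outperform classical ones is to represent the same data with less memory. Several separations of this kind have been traced to contextuality [1]–[3]. Teo et al. [4] turned this connection into a quantity. They call an empirical model strongly $k$-contextual if its contexts cannot be explained by $k$ global value assignments, and they prove that a hidden Markov model (HMM) then needs more than $k$ states to reach finite relative entropy. Their argument does not apply to quantum memories, so they propose the largest such $k$, the *contextuality number*, as an indicator of quantum advantage.

The proposal rests on a question that [4] leaves open: can a small quantum memory generate a model with a large contextuality number? The quantum example considered there, the GHZ model, has $k=1$ at every size. Yang [5] studies the same covering quantity and notes that growth like $2^{\Omega(n^2)}$ or $2^{\Omega(2^n)}$ would be needed to certify a quadratic or an exponential separation in bits.

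We show that both growth rates occur, and that the second is the limit.

1. The balanced $\pm1$ observables in dimension $d$ have contextuality number $2^{\Theta(d)}$, and no model generated by a $d$-dimensional quantum memory exceeds $25^d$. We also find the optimal dependence on error (Theorem 1 and Lemma 2).
2. This yields an exponential, error-tolerant memory separation on streams of $n+1$ commuting measurements (Theorem 2).
3. The $n$-qubit Pauli model has contextuality number $2^{\Theta(n^2)}$, even when almost half of the answers may be wrong (Theorem 3).

The memory cost of contextuality was first studied for two and three qubits [6], [7]. Fagundes and Kleinmann [8] asked whether any quantum memory advantage remains when all measurements in a sequence are mutually compatible. Theorem 2 shows that an exponential one does. The quadratic bounds for stabilizer simulation in [1], [9], and the larger bounds for smooth networks in [3], require that impossible outputs never occur. Yang's quadratic separation builds on [9], and he lists a constant-error version as open [5]. Theorem 3 gives such a bound for the Pauli model.

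Exponential gaps between quantum and classical memory are well known from communication complexity [10]–[14], and Prakash [15] relates the zero-error ones to chromatic numbers of orthogonality graphs. These results do not bound the contextuality number. In them, the input dictates the state, and the possible later measurements are incompatible with one another. Here the simulator chooses its own outcomes, and before compressing anything it sees one commuting family that contains every question it may be asked. This freedom matters. The orthogonality graph of rays in $\mathbb C^d$ has exponential chromatic number, yet a random cap of measure about $1/d$ selects exactly one vector of any given basis with constant probability.

Sec. II fixes definitions. Sec. III derives the results for balanced observables from a single prediction lemma, which is proved in Sec. IV. Sec. V treats Pauli observables, and Sec. VI discusses limitations.

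## II. Background

Throughout, $c$ and $A$ denote small and large positive absolute constants, which may change from line to line. Logarithms are natural unless marked otherwise.

### A. Hidden Markov models

An HMM has a set $\varLambda$ of $m$ latent states, and so uses $\log_2m$ bits of memory. In state $\lambda$ it reads a token $x\in X$, emits $o$ from a finite set $O$, and moves to a new state. The joint law of the output and the new state depends only on $\lambda$ and $x$. A *quantum HMM of dimension $d$* instead keeps a density matrix on $\mathbb C^d$ and applies a quantum instrument determined by the token.

When $X$ is a manifold, all functions of a token, including the assignments defined below, are taken to be Borel measurable. No continuity is assumed. Sec. III-E and Sec. V treat finite alphabets, where this convention is vacuous.

### B. The contextuality framework

An *empirical model* [16] consists of $X$, $O$, a cover $\mathcal M$ of $X$ by finite *contexts*, and a distribution $e_C$ on $O^C$ for each $C\in\mathcal M$. The marginals must agree on intersections. For a stream $x_1,\dots,x_L\in C$, an output string is *possible* if it equals $(g(x_1),\dots,g(x_L))$ for some $g\in\operatorname{supp}e_C$. A machine simulates the model to finite relative entropy, in the sense of [4], exactly when it emits only possible strings.

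An *assignment* is a function $f:X\to O$. It *$\delta$-covers* $C$ if it agrees with some $g\in\operatorname{supp}e_C$ on at least a $1-\delta$ fraction of $C$. Let $\kappa_\delta$ be the least number of assignments that between them $\delta$-cover every context.

Following [4], a model is *strongly $k$-contextual* if $\mathcal M$ cannot be split into $k$ parts, each admitting a global assignment consistent with all of its contexts. This says that $\kappa_0>k$, so the contextuality number is $\kappa_0-1$. The rank of contextuality [17] is a probabilistic relative of this quantity.

A model is *projective of dimension $d$* if its tokens are $\pm1$-valued observables on $\mathbb C^d$, its contexts are commuting sets, and $e_C$ is the Born distribution in the maximally mixed state. A quantum HMM of dimension $d$ generates such a model exactly, by measuring each token as it arrives.

## III. Strong $k$-contextuality of quantum models

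### A. Definition and main result

Let $d=2r$ and
$$\mathcal R=\{R\in\mathbb C^{d\times d}:\ R=R^\dagger,\ R^2=I,\ \operatorname{Tr}R=0\}.$$
For a unitary $U$ with columns $u_1,\dots,u_d$, let $C_U$ consist of the elements of $\mathcal R$ that are diagonal in this basis. Let $\mathcal Q_d$ be the projective model with tokens $\mathcal R$ and contexts $C_U$. The support of $e_{C_U}$ has one element for each column $u_i$, which lists the eigenvalues on $u_i$.

**Theorem 1** (Contextuality number of balanced observables). *For all sufficiently large even $d$ and all $0\le\delta\le1/3$,*
$$\log\kappa_\delta(\mathcal Q_d)=\Theta(D_\delta),\qquad D_\delta:=\min\Big\{d,\sqrt{d\log(1/\delta)}\Big\}.$$
*Moreover, a single assignment $\delta$-covers $C_U$ only for a set of $U$ of Haar measure at most $e^{-cD_\delta}$. In particular, the contextuality number of $\mathcal Q_d$ is $2^{\Theta(d)}$.*

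The Kochen–Specker theorem [18] says that an assignment of values to all observables fails in some context. Theorem 1 says that it fails in all but an exponentially small fraction of the maximal contexts. The lower bound comes from the following lemma.

**Lemma 1** (Prediction within a context). *Let $d$ be even and sufficiently large, and let $1\le s\le cd$. Let $U$ be a random unitary with density at most $e^s$ relative to Haar measure. Given $U$, draw $R$ uniformly from $C_U$, and let $b$ be its eigenvalue on a column with fixed index. Every rule, deterministic or randomized, that guesses $b$ from $R$ alone errs with probability at least*
$$\operatorname{err}(s):=\max\Big\{c\,e^{-As^2/d},\ \tfrac12-A(s^2/d)^{1/4}\Big\}.$$

Informally, $s$ is the amount of information retained about the basis. The lemma says that about $\sqrt d$ bits are needed for a constant advantage over guessing, and about $d$ bits are needed for certainty.

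### B. A quantum memory lower bound

Strong $k$-contextuality does constrain quantum models, but only through $d\ge\log_{25}(k+1)$.

**Lemma 2** (Upper bounds on contextuality number).

*(a) If a quantum HMM of dimension $d$ simulates an empirical model to finite relative entropy, then $\kappa_0\le25^d$.*

*(b) A projective model of dimension $d$ with finite $X$ has $\kappa_0\le(2|X|+1)^{\log_2d}$.*

The two arguments adapt a net bound for orthogonality graphs [19] and Aaronson's postselection argument [20].

*Proof.* (a) Take a $\frac12$-net of at most $25^d$ unit vectors in $\mathbb C^d$. For $\phi$ in the net, let $f_\phi(x)$ be the most likely output on token $x$ from memory state $\phi$.

Given $C$, feed the machine every token of $C$ and fix an output string $g$ of positive probability. Then $g\in\operatorname{supp}e_C$. Let $\psi$ be a unit vector in the support of the resulting memory state. If $x\in C$ is read next, the output must be $g(x)$. So the effect $E$ of all other outputs satisfies $E\psi=0$. For the net point $\phi$ nearest to $\psi$,
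$$\langle\phi,E\phi\rangle=\langle\phi-\psi,E(\phi-\psi)\rangle\le1/4 .$$
Hence $f_\phi=g$ on $C$.

(b) Start from $W=\mathbb C^d$. While some $x\in C$ is not a scalar on $W$, replace $W$ by the smaller eigenspace of $x|_W$. This stops within $\log_2d$ steps. The list of observables and signs used determines the final $W$. Assign to each observable that acts as a scalar on $W$ that scalar, and assign $+1$ to all others. This covers $C$, and there are at most $(2|X|+1)^{\log_2d}$ lists. ∎

### C. Proof of Theorem 1

*Lower bound.* Suppose that $f$ $\delta$-covers $C_U$ for a set of $U$ of measure $p>0$. On a subset of measure at least $p/d$ it does so with the same column index. Condition $U$ on this subset and put $s=\log(d/p)$.

By Lemma 1, either $s>cd$ or $\operatorname{err}(s)\le\delta$. In the second case $\delta\le1/3$ forces $s^2/d\ge c$, and then $\log(1/\delta)\le As^2/d$. In both cases $s\ge cD_\delta$. Since $D_\delta\ge\sqrt d\gg\log d$, we get $p\le e^{-cD_\delta}$, and therefore $\kappa_\delta\ge e^{cD_\delta}$.

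*Upper bound.* Put $\tau=2+2\sqrt d+\sqrt{8d\log(1/\delta)}$. Lemma 2(a) gives $\log\kappa_\delta=O(d)$, which suffices if $\tau>d/2$. Otherwise we adapt Raz's protocol [11], using the assignments $f_\phi(R)=\operatorname{sign}\langle\phi,R\phi\rangle$.

Fix $U$, let $\phi$ be a uniform unit vector, and put $a_i=d|\langle u_i,\phi\rangle|^2$. Then
$$\Pr[a_1\ge\tau]=(1-\tau/d)^{d-1}\ge e^{-2\tau},\qquad \mathbb E\Big[\sum_{i>1}a_i^2\,\Big|\,a_1\Big]\le2d .$$
So with probability at least $e^{-2\tau}/2$ we have both $a_1\ge\tau$ and $\sum_{i>1}a_i^2\le4d$. Fix such a $\phi$.

Generate a uniform $R\in C_U$ by pairing the columns at random and giving each pair opposite random signs. Let $b$ be the sign of $u_1$. In $b\,d\langle\phi,R\phi\rangle$, the pair containing $u_1$ contributes at least $\tau-2\sqrt d$. The other pairs contribute a sum of independent signs whose squared coefficients total at most $4d$. By Hoeffding's inequality, $b\,d\langle\phi,R\phi\rangle\ge2$ with probability at least $1-\delta$.

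Moving $U$ by at most $1/(2d)$ in operator norm changes this quantity by at most $1$, so $f_\phi$ also $\delta$-covers all such nearby contexts. The unitary group has a $1/(2d)$-net of size $e^{O(d^2\log d)}$. By a union bound, some $O(e^{2\tau}d^2\log d)$ vectors $\phi$ serve every $U$. ∎

### D. Proof of classical memory lower bound

Let $d=2^n$, let $Z_j$ be the Pauli $Z$ operator on qubit $j$, and draw $U$ from Haar measure. Consider the stream
$$UZ_1U^\dagger,\ \dots,\ UZ_nU^\dagger,\ R_1,\ \dots,\ R_L,\tag{1}$$
where the $R_t$ are independent and uniform in $C_U$. All of these observables commute, and $n$ qubits of memory answer them without error.

**Theorem 2** (Exponential separation with commuting measurements). *Let $n$ be sufficiently large, let an HMM have $m$ states, and suppose that $s:=\log(2md^2)\le cd$. On the stream (1), the HMM emits an impossible string with probability at least*
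$$\Big(1-\frac1{2d}\Big)\Big(1-(1-\operatorname{err}(s))^L\Big).$$

Already for $L=1$, finite relative entropy therefore requires $\Omega(2^n)$ bits, and an HMM with $o(2^{n/2})$ bits fails with probability at least $1/2-o(1)$. For large $L$, any fixed error below $1$ requires $\Omega(\min\{d,\sqrt{d\log L}\})$ bits. The bound is an average over inputs, so it also holds for random mixtures of HMMs.

*Proof.* The first $n$ outputs are always possible, and they single out one column $u_i$. Each later output must be the eigenvalue of its token on $u_i$. Let $p_t$ be the probability that the first $n+t$ outputs are possible, so that $p_0=1$.

Split this event into $md$ pieces according to $i$ and the current latent state. The pieces of probability below $e^{-s}$ have total probability at most $1/(2d)$. Conditioned on any other piece, $U$ has density at most $e^s$, the next token is uniform in $C_U$, and the next output is a randomized function of that token alone. Lemma 1 gives
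$$p_t-p_{t+1}\ge\big(p_t-\tfrac1{2d}\big)\operatorname{err}(s).$$
Iterating, $p_L-\frac1{2d}\le(1-\frac1{2d})(1-\operatorname{err}(s))^L$. ∎

### E. Finite alphabets

**Corollary 1.** *For sufficiently large even $d$ there is a finite empirical model with $O(d^3)$-bit tokens and contextuality number $2^{\Theta(d)}$. A quantum HMM of dimension $d$ generates it within total variation distance $L4^{-d}$ on streams of length $L$. The lower bounds of Theorems 1 and 2 hold for this model.*

*Proof.* Partition $\mathcal R$ into $2^{O(d^3)}$ Borel cells of operator-norm diameter at most $4^{-d}$, and use the cells as tokens. Distinct elements of $C_U$ are at distance $2$, so they lie in distinct cells. Transport $C_U$ and $e_{C_U}$ to these cells.

To check consistency, suppose that $R_1,\dots,R_j\in C_U$ and $R'_1,\dots,R'_j\in C_{U'}$ occupy the same $j\le2^d$ cells. For any signs $o_a$, the traces of $\prod_a(I+o_aR_a)/2$ and $\prod_a(I+o_aR'_a)/2$ are integers. They differ by at most $dj4^{-d}<1$, so they are equal. Thus the model is well defined and its marginals agree exactly.

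Every assignment or HMM on the cells pulls back to a Borel one on $\mathcal R$, which gives the lower bounds. Now fix a representative of each cell. Measuring representatives changes each measurement isometry by at most $4^{-d}$ in norm, which gives the total variation bound. Finally, if $\|\phi-u_1\|\le1/2$ and $Ru_1=bu_1$, then $b\langle\phi,R\phi\rangle\ge1/2$. This sign persists at the representative of $R$, so $\kappa_0\le25^d$. ∎

## IV. Proof of the prediction lemma

We show that the law of $R$ given $b=1$ is extremely close to a polynomial of degree $O(1+s^2/d)$, and that such a law must overlap its image under $R\mapsto-R$. As in Klartag and Regev's argument on the sphere [13], low and high degrees are treated separately.

### A. Harmonic decomposition

We may take the distinguished column to be $u_1$. Permuting the other columns at random preserves the density bound. After doing so, we may generate $(R,b)$ as
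$$R=UJ_\varepsilon U^\dagger,\qquad J_\varepsilon=\operatorname{diag}(\varepsilon,-\varepsilon),\qquad b=\varepsilon_1,$$
with $\varepsilon\in\{\pm1\}^r$ uniform and independent of $U$.

Let $w\le e^s$ be the density of $U$, and let $\sigma$ be the invariant probability measure on $\mathcal R$. Define $T:L^2(\mathcal R)\to L^2(\mathrm U(d))$ by
$$Tf(U)=\mathbb E\big[f(UJ_\varepsilon U^\dagger)\,\big|\,\varepsilon_1=1\big].$$
Given $b=1$, the observable $R$ has density $\mu=T^*w$ relative to $\sigma$. Given $b=-1$, it has density $\mu(-R)$. Every guessing rule therefore errs with probability at least $\omega/2$, where
$$\omega=\int\min\{\mu(R),\mu(-R)\}\,d\sigma .$$

For a $d\times d$ matrix $M$, let $B(M)=(M_{i,d+1-j})_{i,j\le r}$ be its upper right block with the columns reversed. Let $\Delta_h(M)$ be the leading $h\times h$ minor of $B(M)$. For a partition $\nu=(\nu_1\ge\dots\ge\nu_r\ge\nu_{r+1}=0)$, put
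$$F_\nu=\prod_{h=1}^r\Delta_h^{\nu_h-\nu_{h+1}} .$$
This is a homogeneous polynomial of degree $|\nu|$ in the entries of $M$. Let $W_\nu$ be the span of its images under unitary conjugation.

We use the standard decomposition of the complex Grassmannian [21, Sec. 12.3]. The space $W_\nu$ is irreducible with highest weight $(\nu_1,\dots,\nu_r,-\nu_r,\dots,-\nu_1)$. It restricts injectively to a subspace $V_\nu\subset L^2(\mathcal R)$, and $L^2(\mathcal R)$ is the orthogonal sum of these pairwise inequivalent subspaces. Write $\mathcal H_\ell=\bigoplus_{|\nu|=\ell}V_\nu$, and let $\mu_\ell$ be the component of $\mu$ in $\mathcal H_\ell$. Note that $\mu_0=1$.

### B. Low degrees

Let $\Gamma$ be a $d\times d$ matrix of independent complex Gaussians with $\mathbb E|\Gamma_{ij}|^2=1$. For a polynomial $F$ in the matrix entries, put $\|F\|_\Gamma^2=\mathbb E|F(\Gamma)|^2$. Let $G=\Gamma/\sqrt d$ and $H=(GG^\dagger)^{1/2}$.

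The next lemma lets us replace a Haar unitary by $G$. Couplings of this kind go back to Marcus and Pisier [22], and were used for level inequalities on compact groups by Ellis, Kindler, Lifshitz and Minzer [23]. The proof is in the Appendix.

**Lemma 3** (Gaussian comparison). *Let $1\le\ell\le d$ and $f\in\mathcal H_\ell$. There is $F\in\bigoplus_{|\nu|=\ell}W_\nu$ such that $\mathbb E_HF(HRH)=f(R)$ for all $R\in\mathcal R$ and $\|F\|_\Gamma^2\le(Ad)^\ell\|f\|_2^2$.*

**Lemma 4** (Moments of context averages). *Let $1\le\ell\le d$, let $q\ge2$ be even, and let $0<z\le1/(2q)$. For $f\in\mathcal H_\ell$,*
$$\|Tf\|_q\le(A\ell/d)^{\ell/2}\,z^{-\ell}\,e^{2dqz^4}\,\|f\|_2 .$$

The fourth power of $z$ is the essential gain. It appears because every pair of basis vectors other than the first must occur at least four times in a nonvanishing term of the $q$th moment, if it occurs at all.

*Proof.* Take $F$ from Lemma 3 and put $\Phi(G)=\mathbb E[F(GJ_\varepsilon G^\dagger)\mid\varepsilon_1=1]$. In the polar decomposition $G=HU$, the factor $U$ is Haar distributed and independent of $H$. Hence $\mathbb E[\Phi\mid U]=Tf(U)$, and $\|Tf\|_q\le\|\Phi\|_q$.

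Write
$$F(M)=\sum\widehat F_{i_1j_1\cdots i_\ell j_\ell}\,M_{i_1j_1}\cdots M_{i_\ell j_\ell},$$
with $\widehat F$ symmetric under permutations of the pairs $(i_a,j_a)$. Its Hilbert–Schmidt norm satisfies $\|F\|_\Gamma^2=\ell!\,\|\widehat F\|^2$. Contracting any row index of $\widehat F$ with any column index gives zero. Indeed, for $F_\nu$ all row indices are at most $r$ and all column indices exceed $r$, and the vanishing of contractions is preserved by conjugation and linear combination.

Let $g_1,\dots,g_d$ be the columns of $G$, and put $Y_j=g_jg_j^\dagger-g_{j+r}g_{j+r}^\dagger$. Then $GJ_\varepsilon G^\dagger=\sum_j\varepsilon_jY_j$, so
$$\Phi=\sum_\beta\frac{\ell!}{\beta_1!\cdots\beta_r!}\,\widehat F(Y^\beta).$$
Here $\widehat F(Y^\beta)$ is the multilinear form with $Y_j$ inserted $\beta_j$ times. The sum is over $\beta\in\mathbb Z_{\ge0}^r$ with total $\ell$ and with $\beta_j$ even for all $j\ge2$.

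Expand $\mathbb E|\Phi|^q$ as a sum over $\beta^1,\dots,\beta^q$, and put $N_j=\sum_t\beta_j^t$. Splitting each $Y_j$ into its two terms gives $2^{\ell q}$ products. By Wick's formula, the expectation of each product is a sum over at most $\prod_jN_j!$ pairings. Each pairing contributes $d^{-\ell q}$ times a complete contraction of $q$ copies of $\widehat F$ or its conjugate.

A contraction that joins two indices of the same copy vanishes. Any other contraction has modulus at most $\|\widehat F\|^q$: merge the tensors two at a time along all of their shared indices, applying Cauchy–Schwarz at each step. In particular, a term vanishes if some $j$ occurs in exactly one $\beta^t$. For $j\ge2$, the surviving terms thus have $N_j=0$ or $N_j\ge4$. Summing over the surviving terms,
$$\mathbb E|\Phi|^q\le\big(2^\ell\ell!\,d^{-\ell}\|\widehat F\|\big)^q\sum\prod_{j=1}^r\frac{N_j!}{\beta_j^1!\cdots\beta_j^q!}.$$

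Multiply each summand by $1=z^{-\ell q}\prod_jz^{N_j}$ and drop the constraints on the totals of the $\beta^t$. The sum then factors over $j$. The factor for $j=1$ is at most $\sum_N(qz)^N\le2$.

For $j\ge2$, the multinomial coefficients count words of length $N$ in $q$ letters in which every letter occurs an even number of times. With independent uniform signs $\eta_t$, this count is $\mathbb E(\eta_1+\dots+\eta_q)^N$, which is at most $3q^2\cdot q^{N-4}$ for $N\ge4$. So the factor is at most
$$1+\frac{3q^2z^4}{1-q^2z^2}\le e^{4q^2z^4}.$$
Take $q$th roots and use $\ell!\,\|\widehat F\|=\sqrt{\ell!}\,\|F\|_\Gamma\le(A\ell d)^{\ell/2}\|f\|_2$. ∎

By Hölder's inequality, $|\langle\mu,f\rangle|=|\langle w,Tf\rangle|\le e^{s/q}\|Tf\|_q$. Apply Lemma 4 with
$$q=2\lceil s/\ell\rceil,\qquad z=\min\big\{1/(2q),\ (\ell/(dq))^{1/4}\big\}.$$
Then $s/q\le\ell/2$ and $dqz^4\le\ell$. Also $(\ell/d)z^{-2}=\max\{4q^2\ell/d,\sqrt{q\ell/d}\}$ and $q\ell\le2(s+\ell)$. Hence there is an absolute constant $A_1$ such that, for $1\le\ell\le d$,
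$$\|\mu_\ell\|_2^2\le\theta_\ell^{\,\ell},\qquad\theta_\ell:=A_1\Big(\frac{s^2}{\ell d}+\sqrt{\frac{s+\ell}d}\Big).\tag{2}$$

### C. High degrees

**Lemma 5.** *The operator $T^*T$ acts on $V_\nu$ as a scalar of size at most $(3/4)^{|\nu|/2}+Ae^{-cd}$.*

*Proof.* The operator commutes with conjugation, so it is a scalar on each $V_\nu$ by Schur's lemma. Let $R_0\in\mathcal R$ be the antidiagonal permutation matrix. Then $B(R_0)=I$ and $F_\nu(R_0)=1$, so the scalar equals
$$T^*TF_\nu(R_0)=\mathbb E\,F_\nu(R'),\qquad R'=UJ_{\varepsilon'}U^\dagger .$$
Here $\varepsilon,\varepsilon'$ are independent and uniform with first entry $1$, and $U$ is uniform subject to $UJ_\varepsilon U^\dagger=R_0$.

Put $\eta_j=\varepsilon_j\varepsilon'_j$. In the bases $(e_i\pm e_{d+1-i})/\sqrt2$ of the two eigenspaces of $R_0$, we have $R'=S_1\oplus(-S_2)$. Given $\eta$, the matrices $S_1,S_2$ are independent Haar conjugates of $\operatorname{diag}(\eta)$. Thus $B:=B(R')=(S_1+S_2)/2$. Hadamard's determinant inequality gives
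$$|F_\nu(R')|\le\prod_{i=1}^r\|Be_i\|^{\nu_i},\qquad\|Be_i\|^2=\frac{1+\operatorname{Re}\langle S_1e_i,S_2e_i\rangle}2\le1 .$$

By Hoeffding's inequality, $|\sum_j\eta_j|\le r/4$ except with probability $Ae^{-cd}$. Given such an $\eta$ and given $S_1$, the quantity $\operatorname{Re}\langle S_1e_i,S_2e_i\rangle$ has mean at most $1/4$. It is a $2$-Lipschitz function, in Hilbert–Schmidt norm, of the Haar unitary defining $S_2$. Such a function exceeds its mean by $1/4$ with probability at most $e^{-cr}$ [24, Ch. 5]. By a union bound, $\|Be_i\|^2\le3/4$ for all $i$ except with probability $Ae^{-cd}$. ∎

### D. Overlap with the antipode

The space $\mathcal R$ is swept out uniformly by circles that are closed under $R\mapsto-R$. This reduces the overlap estimate to one variable, where the constants do not depend on $d$.

**Lemma 6.** *If a polynomial $P$ of degree at most $K$ in the entries of $R$ satisfies $\|\mu-P\|_1\le16^{-K}/8$, then $\omega\ge16^{-K}/4$.*

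*Proof.* We first prove a form of the classical Remez inequality. Let $p\ne0$ be a trigonometric polynomial of degree at most $K$, and give the circle total measure $1$. Factor
$$|p(t)|=a\prod_j|e^{\mathrm it}-\zeta_j|$$
with at most $2K$ factors, and put $Q=a\prod_j(1+|\zeta_j|)\ge\|p\|_\infty$. Since $\int\log|e^{\mathrm it}-\zeta|=\log\max\{1,|\zeta|\}$, the nonnegative function $\log(Q/|p|)$ has integral at most $2K\log2$. On a set $E$ of measure at least $1/2$, its average is at most $K\log16$. Jensen's inequality gives
$$\int_E|p|\ge\tfrac12\,16^{-K}\|p\|_\infty.\tag{3}$$

For a Haar random unitary $V$, define
$$R_t=V\begin{pmatrix}\cos t\,I&\sin t\,I\\ \sin t\,I&-\cos t\,I\end{pmatrix}V^\dagger .$$
Each $R_t$ has law $\sigma$, and $R_{t+\pi}=-R_t$. For every $V$, the set $E=\{t:\mu(R_t)\le\mu(-R_t)\}$ therefore has measure at least $1/2$. On $E$,
$$|P(R_t)|\le\min\{\mu(R_t),\mu(-R_t)\}+|\mu-P|(R_t).$$
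Apply (3) to $p(t)=P(R_t)$ and average over $V$:
$$\omega+\|\mu-P\|_1\ge\tfrac12\,16^{-K}\|P\|_1\ge\tfrac7{16}\,16^{-K}.\qquad∎$$

### E. Completing the proof

*Proof of Lemma 1.* Fix $\gamma\in(0,1)$ with $A_1\sqrt{2\gamma}\le2^{-17}$, and assume $s\le\gamma d$. Put
$$\ell_0=\lfloor\gamma d\rfloor,\qquad K=\lceil2^{17}A_1s^2/d\rceil .$$
For $K<\ell\le\ell_0$ we have $\theta_\ell\le2^{-16}$, so (2) gives $\|\mu_\ell\|_2\le256^{-\ell}$. These norms sum to less than $16^{-K}/16$.

Since $\|w\|_2\le e^{s/2}$, Lemma 5 gives
$$\Big\|\sum_{\ell>\ell_0}\mu_\ell\Big\|_2\le Ae^{s/2-c_1d}\tag{4}$$
for an absolute constant $c_1>0$. If $s\le cd$ with $c$ small enough, and $d$ is large, then $K\le\ell_0$ and (4) is at most $16^{-K}/16$. Lemma 6 now applies to $P=\sum_{\ell\le K}\mu_\ell$. It shows that the error is at least $16^{-K}/8\ge c\,e^{-As^2/d}$.

For the second bound we may assume that $s^2/d$ is below a small constant, since otherwise the claim is empty for large $A$. Then $\theta_\ell\le\min\{1/4,\ A\sqrt\ell\,s/\sqrt d\}$ for all $1\le\ell\le\ell_0$. By (2) and (4),
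$$\|\mu-1\|_1\le\sum_{\ell=1}^{\ell_0}2^{1-\ell}\theta_\ell^{1/2}+Ae^{-cd}\le A(s^2/d)^{1/4}.$$
Since $\omega\ge1-2\|\mu-1\|_1$, the error is at least $\frac12-A(s^2/d)^{1/4}$. ∎

## V. Strong $k$-contextuality of Pauli models

By Lemma 2(b), an $n$-qubit projective model with $O(n)$-bit tokens has contextuality number at most $2^{O(n^2)}$. We now show that Pauli observables attain this bound. Their model is finite, and a quantum computer generates it exactly with $O(n)$ Clifford gates per token.

For $a=(x,z)\in\mathbb F_2^{2n}$, let $P_a=\mathrm i^{x\cdot z}X^xZ^z$, with the exponent of $\mathrm i$ computed over the integers. The projective model $\mathcal P_n$ has these tokens. Its contexts are the maximal commuting sets, which are the Lagrangian subspaces $C\subset\mathbb F_2^{2n}$.

**Theorem 3** (Robust quadratic bound). *For sufficiently large $n$ and all $0\le\delta\le\frac12-2^{-n/100}$, we have $\log\kappa_\delta(\mathcal P_n)=\Theta(n^2)$. Furthermore, suppose that an HMM with at most $2^{cn^2}$ states reads a basis of a uniformly random context, followed by one uniformly random element of that context. Then it emits an impossible string with probability at least $\frac12-2^{-n/100}$.*

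For a context $C$, one of its $2^n$ joint eigenvectors $\psi$, and a function $f:\mathbb F_2^{2n}\to[-1,1]$, define the correlation
$$Y_f(C,\psi)=\mathbb E_{a\in C}\,f(a)\langle\psi,P_a\psi\rangle .$$

**Lemma 7.** *Let $n$ be sufficiently large and $t=2\lfloor n/240\rfloor$. For uniform $(C,\psi)$, we have $\mathbb E\,Y_f^t\le2\cdot2^{-nt/40}$.*

The reason is that the sign of a product of commuting Pauli operators is governed by a tournament matrix. Such matrices have large rank [25], which forces cancellation.

*Proof.* Averaging over $\psi$ gives
$$\mathbb E\,Y_f^t=\mathbb E_C\,\mathbb E_{a_1,\dots,a_t\in C}\ 2^{-n}\operatorname{Tr}(P_{a_1}\cdots P_{a_t})\prod_jf(a_j).$$
The normalized trace vanishes unless $\sum_ja_j=0$. In that case it equals
$$(-1)^{\sum_{j<l}z_j\cdot x_l}\prod_j\mathrm i^{x_j\cdot z_j}.\tag{5}$$
We sort the tuples by their space of linear relations, $N(\mathbf a)=\{u\in\mathbb F_2^t:\sum_ju_ja_j=0\}$.

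*Many relations.* If $\dim N(\mathbf a)>t/20$, then more than $t/20$ of the $a_j$ lie in the span of their predecessors. This has probability at most $2^t2^{-(n-t)t/20}\le2^{-nt/40}$.

*Few relations.* Fix a subspace $N$ that contains the all-ones vector and has dimension $v\le t/20$. There are at most $2^{t^2}$ choices. A given commuting subspace of dimension $t-v$ lies in a random context with probability
$$\prod_{j=0}^{t-v-1}(2^{n-j}+1)^{-1}\le2^{-n(t-v)+t^2/2}.$$
So the tuples with $N(\mathbf a)=N$ contribute at most $2^{nv+t^2/2}|\Xi|$. Here $\Xi$ is the average, over all $2^{2nt}$ tuples, of the product of $\prod_jf(a_j)$, the phase (5), the indicator that the tuple commutes, and the indicator that $N(\mathbf a)=N$.

We expand both indicators. By Möbius inversion on the lattice of subspaces, the second is a combination of the indicators of $N'\subseteq N(\mathbf a)$ for $N'\supseteq N$. There are at most $2^{t^2}$ terms, with coefficients of modulus at most $2^{t^2/2}$. Each term is the indicator of a subgroup of tuples. It is therefore an average of characters, and a character is a product of functions of the individual $a_j$.

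The first indicator is the average of $(-1)^{\sum_{j<l}g_{jl}(z_j\cdot x_l+z_l\cdot x_j)}$ over bits $g_{jl}$. Combining it with (5), we find that $|\Xi|$ is at most $2^{3t^2/2}$ times the largest value of
$$\Big|\mathbb E_{\mathbf a}\,(-1)^{\sum_{j\ne l}M_{jl}\,z_j\cdot x_l}\prod_jf_j(a_j)\Big|,\tag{6}$$
over functions with $|f_j|\le1$ and matrices $M$ over $\mathbb F_2$ with $M_{jl}+M_{lj}=1$ for $j\ne l$.

Choose disjoint index sets $I,J$ such that $M_{IJ}$ is invertible, with size $\rho$ as large as possible. For $j,l\notin I\cup J$, put $M'_{jl}=M_{jJ}M_{IJ}^{-1}M_{Il}$. This defines a matrix of rank at most $\rho$. If $j\ne l$, then adding row $j$ and column $l$ to $M_{IJ}$ gives a singular matrix, so $M_{jl}=M'_{jl}$. Hence $M'+M'^{\mathsf T}$ is the all-ones matrix minus the identity, whose rank is at least $t-2\rho-1$. It follows that $\rho\ge(t-1)/4\ge t/5$.

In (6), fix every variable except $z_j$ for $j\in I$ and $x_l$ for $l\in J$. What remains is the average of a bounded function of these $z_j$, times a bounded function of these $x_l$, against a Hadamard matrix of order $2^{n\rho}$. That matrix has norm $2^{n\rho/2}$, so (6) is at most $2^{-n\rho/2}\le2^{-nt/10}$.

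Altogether, the tuples with few relations contribute at most $2^{3t^2+nt/20-nt/10}$. This is at most $2^{-nt/40}$, because $t\le n/120$. ∎

*Proof of Theorem 3.* Take any $m\le2^{nt/200}$ functions $f_\lambda:\mathbb F_2^{2n}\to[-1,1]$. Bounding a maximum by a sum of $t$th powers, Lemma 7 gives
$$\mathbb E_C\max_{\lambda,\psi}|Y_{f_\lambda}(C,\psi)|\le(m2^{n+1})^{1/t}\,2^{-n/40}<2^{-n/100}$$
for large $n$. If these functions were assignments that $\delta$-cover every context, the left side would be at least $1-2\delta\ge2\cdot2^{-n/100}$. This proves the lower bound on $\kappa_\delta$, and Lemma 2(b) gives the upper bound.

For an HMM, let $f_\lambda(a)$ be the mean output on token $a$ from state $\lambda$. The first $n$ outputs determine $\psi$ and leave the machine in some state $\lambda$. The last output is then possible with probability $\frac12+\frac12Y_{f_\lambda}(C,\psi)$, and the same estimate applies. ∎

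## VI. Discussion

A contextuality number of $k$ forces $k+1$ classical latent states [4]. We have shown that it forces a quantum memory of dimension $\Omega(\log k)$, and that this bound is attained. Strong $k$-contextuality by itself can therefore certify an exponential gap between bits and qubits. For the two models studied here, the separation also tolerates constant error and appears after only $n+1$ commuting measurements.

These results concern memory, and they say nothing about the cost of training. The tokens of $\mathcal Q_d$ have exponentially long descriptions, which Lemma 2(b) shows to be unavoidable for a projective model with such a large contextuality number. The Pauli model is efficient in every respect, but its separation is quadratic. We have not optimized the constants, so the bounds are asymptotic.

Two questions remain. First, the doubly exponential bound holds for a continuous projective model with measurable assignments, and for a finite model generated with exponentially small error. We do not know whether a finite projective model on $n$ qubits, with exact commutation in each context, can have contextuality number beyond $2^{O(n^2)}$. Second, Theorem 2 uses only the memory available after the first $n$ tokens. An HMM must also compress between those tokens, so its true cost at constant error may be closer to $2^n$ bits than to $2^{n/2}$.

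## Appendix

### A. Proof of the Gaussian comparison

Fix $\nu$ with $|\nu|=\ell\le d$. We prove two claims.

1. The map $\mathcal SF(M)=\mathbb E\,F(HMH)$ acts on $W_\nu$ as a scalar $a_\nu\ge e^{-2\ell}$.
2. Every $F\in W_\nu$ satisfies $\|F\|_\Gamma^2\le(Ad)^\ell\|F\|_{L^2(\mathcal R)}^2$.

Lemma 3 follows by extending the $V_\nu$-component of $f$ to $W_\nu$, dividing by $a_\nu$, and summing over $\nu$. The summands are orthogonal in both inner products, since the representations are inequivalent.

We will use the following estimate for an $N\times N$ standard complex Gaussian matrix $\Gamma_N$. The variable $|\det\Gamma_N|^2$ is a product of independent gamma variables of shapes $j=1,\dots,N$, whose logarithms have means at least $\log j-1$. Hence
$$\mathbb E\log|\det\Gamma_N|^2\ge N\log N-2N.\tag{7}$$

*Claim 1.* The representation $W_\nu$ occurs only once among the polynomials of degree $\ell$. To see this, note that a monomial of degree $\ell$ with the weight of $F_\nu$ can involve only entries of $B(M)$. A highest weight vector of this weight is then also one for the action of $\mathrm{GL}_r\times\mathrm{GL}_r$ on polynomials in $B$. That action is multiplicity free [21, Sec. 5.6].

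The law of $H$ is invariant under conjugation, so $\mathcal S$ commutes with conjugation. It therefore acts on $W_\nu$ as a scalar $a_\nu$.

Write $H=L_1D_1L_1^\dagger=L_2^\dagger D_2L_2$, with $D_1,D_2$ positive diagonal and $L_1,L_2$ unit lower triangular. The corner minors $\Delta_h$ are unchanged when $M$ is multiplied on either side by a unit lower triangular matrix. Thus
$$F_\nu(HMH)=\chi(H)\,F_\nu(L_1^\dagger ML_2^\dagger),\qquad\chi(H)=\prod_h\big(\det H_h^+\,\det H_h^-\big)^{\nu_h-\nu_{h+1}},$$
where $H_h^+$ and $H_h^-$ are the leading and trailing $h\times h$ blocks of $H$.

In the Gaussian inner product, the adjoint of a linear substitution is substitution by the adjoint map. So
$$\big\langle F_\nu(L_1^\dagger\,\cdot\,L_2^\dagger),F_\nu\big\rangle_\Gamma=\big\langle F_\nu,F_\nu(L_1\,\cdot\,L_2)\big\rangle_\Gamma=\|F_\nu\|_\Gamma^2,$$
and $a_\nu=\mathbb E\,\chi(H)$.

For a unit vector $y$, concavity gives $\log\langle y,Hy\rangle\ge\langle y,(\log H)y\rangle$. Summing over an eigenbasis of $H_h^\pm$ shows that $\log\det H_h^\pm$ is at least the trace of the corresponding block of $\log H$. By conjugation invariance and (7),
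$$\mathbb E\log\det H_h^\pm\ge\frac hd\,\mathbb E\log\det H\ge-h .$$
Since $\sum_hh(\nu_h-\nu_{h+1})=\ell$, Jensen's inequality gives $a_\nu\ge e^{-2\ell}$.

*Claim 2.* By Schur's lemma it suffices to treat $F=F_\nu$. As a function of $B$, this is a diagonal matrix coefficient of the irreducible polynomial representation $\pi_\nu$ of $\mathrm{GL}_r$. The laws of $B(R)$ and $B(\Gamma)$ are invariant under left and right multiplication by unitaries. For any such law, Schur orthogonality gives
$$\mathbb E|F_\nu|^2=\frac{\mathbb E\,s_\nu(BB^\dagger)}{(\dim\pi_\nu)^2},$$
where $s_\nu$ is the Schur polynomial in the eigenvalues. It is symmetric and homogeneous of degree $\ell$, with nonnegative coefficients that sum to $\dim\pi_\nu$. Using the arithmetic–geometric mean inequality for the lower bound,
$$|\det B|^{2\ell/r}\le\frac{s_\nu(BB^\dagger)}{\dim\pi_\nu}\le\|B\|^{2\ell}.$$
Therefore
$$\frac{\|F_\nu\|_\Gamma^2}{\|F_\nu\|_{L^2(\mathcal R)}^2}\le\frac{\mathbb E\|\Gamma_r\|^{2\ell}}{\mathbb E|\det B(R)|^{2\ell/r}}.$$
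The operator norm $\|\Gamma_r\|$ has mean $O(\sqrt r)$ and Gaussian tails, so the numerator is at most $(Ad)^\ell$ for $\ell\le d$.

For the denominator, generate $R=2Y(Y^\dagger Y)^{-1}Y^\dagger-I$ from a $d\times r$ standard complex Gaussian matrix $Y$ with square halves $Y_+$ and $Y_-$. Then
$$|\det B(R)|^2=\frac{4^r\,|\det Y_+|^2\,|\det Y_-|^2}{\det(Y^\dagger Y)^2}.$$
Hadamard's and Jensen's inequalities give $\mathbb E\log\det(Y^\dagger Y)\le r\log d$. Together with (7), this yields $\mathbb E\log|\det B(R)|^2\ge-4r$. By Jensen's inequality, the denominator is at least $e^{-4\ell}$. ∎
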